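# On the Accumulation of Errors in Dual Static CVaR Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration on the dual decomposition of static CVaR can overestimate the optimal value of a Markov decision process (MDP). The known counterexamples contain a single decision, and the faulty step is repeated at every stage, so the error might be expected to grow with the horizon $T$. We show that it is controlled by the time two policies need to merge after leaving a common state. Suppose rewards lie in $[0,1]$ and this time has tail $\delta$. We prove that the worst-case error at risk level $\alpha\le 1/2$ is, up to universal constants,
$$\max_{k\le T}\ k\min\{1,\,T\delta(k)/\alpha\}.$$
When actions do not affect transitions, the error is at most one reward, for every horizon and risk level. Greedy actions achieve this accuracy if ties are broken using the running return. Without that information they can lose $\Omega(\sqrt T)$, even when the computed value is exact. Finally, a switching cost is enough to make the error accumulate: it can then reach $\Omega(T^{1/4})$, and it is always $\tilde O(T^{1/3})$.

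## 1 Introduction

In safety-critical sequential decision problems, a policy is often judged by its worst outcomes. The static conditional value-at-risk (CVaR) does this by averaging the lowest $\alpha$-fraction of the total return. It can be optimized exactly by adding the running return to the state (Bäuerle & Ott, 2011; Muni et al., 2026). A popular alternative adds a running risk level instead. It builds on the dual decomposition of Pflug & Pichler (2016) and leads to the CVaR value iteration (CVaR VI) of Chow et al. (2015).

This alternative is not exact. Hau et al. (2023) showed that CVaR VI can overestimate the optimum and return a suboptimal policy, with an arbitrarily large loss when rewards are large. Feinberg & Ding (2025) identified the computed value as the optimum of a different criterion. Godbout & Durand (2025) introduced the *CVaR evaluation gap*, characterized when it vanishes, and exhibited an MDP in which no risk-dependent policy is optimal at all risk levels. They also asked whether the occurrence of gaps depends on intrinsic properties of the MDP. These works do not say how far the counterexamples can be amplified by a long horizon with bounded rewards.

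**Contributions.** We split the evaluation gap of the policy returned by CVaR VI into that policy's regret and a *value gap*, which no choice of policy can remove.

- We bound the value gap in terms of merging times (Theorem 1), and we match the bound up to a universal constant for every tail (Theorem 2). For example, chaining any number of copies of the MDP studied by Godbout and Durand gives a value gap of at most twice its reward range.
- We show that the regret can be of order $\sqrt T$ while the value gap is zero (Theorem 3).
- For MDPs that remember only the previous action, we show that the worst-case value gap grows with an exponent between $1/4$ and $1/3$ (Theorem 4). We do not determine this exponent.

Several ingredients are borrowed. Convexity of the scaled value function is due to Chow et al. (2015). Its slopes were used as quantiles by Stanko & Macek (2019) and to construct policies by Feinberg & Ding (2025). That a dual recursion convexifies the primal problem is familiar in contract theory (*Recursive contracts*, 2025). Our rounding is in the spirit of Shapley–Folkman estimates (Aubin & Ekeland, 1976) and sum-up rounding (Sager et al., 2012). Most proofs are in Appendix B.

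## 2 Static CVaR and Its Dual Dynamic Program

We consider an MDP with transition function $P$, reward function $\mathcal R(s,a,s')$, initial state $s_0$ and horizon $T$. We write $Z_H$ for the reward collected along a history $H$, and $Z$ for the total return.

**Assumptions 1.** State and action sets are finite, states carry their time index, and policies are deterministic. Rewards lie in an interval of length one and are not discounted.

**Remark 1.** A discount factor $\gamma$ can be absorbed into the rewards, so our upper bounds hold for every $\gamma$. The lower bounds hold up to a factor $2$ whenever $\gamma^T\ge 1/2$: multiply the rewards at time $t$ by $\gamma^{T-t}$.

**Objective.** For $\alpha\in(0,1]$ we use the two standard representations (Rockafellar & Uryasev, 2000; Hau et al., 2023)
$$\mathrm{CVaR}_\alpha[Z]=\max_{b}\Big\{b-\tfrac1\alpha\mathbb E(b-Z)^+\Big\}=\tfrac1\alpha\min\big\{\mathbb E[YZ]:\ 0\le Y\le1,\ \mathbb EY=\alpha\big\}.\tag{1}$$
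Let $\mathrm{OPT}_\alpha$ be the maximum of this quantity over history-dependent policies.

**CVaR VI.** Let $v^\star(s,y)$ be the value computed by CVaR VI without discretization. In terms of $g(s,y)=y\,v^\star(s,y)$, $y\in[0,1]$, the recursion sets $g=0$ at time $T$ and $g(s,y)=\max_a g(s,a,y)$ earlier, where
$$g(s,a,y)=\min\Big\{\sum_{s'}P(s'|s,a)\big[y_{s'}\mathcal R(s,a,s')+g(s',y_{s'})\big]:\ y_{s'}\in[0,1],\ \sum_{s'}P(s'|s,a)y_{s'}=y\Big\}.\tag{2}$$
An action is *greedy* at $(s,y)$ if it attains the maximum. A *VI policy* starts at risk level $\alpha$, plays greedy actions, and updates the risk level with minimizers of (2). It makes both choices as functions of $(s,y)$ alone.

**Value gap.** The CVaR evaluation gap of a VI policy is
$$v^\star(s_0,\alpha)-\mathrm{CVaR}_\alpha[Z]=\underbrace{v^\star(s_0,\alpha)-\mathrm{OPT}_\alpha}_{\text{value gap }G_\alpha}+\underbrace{\mathrm{OPT}_\alpha-\mathrm{CVaR}_\alpha[Z]}_{\text{regret}}.$$

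## 3 From the Value Function to a Policy by Rounding

We first express the recursion in terms of thresholds. Define
$$W(s,b)=\max_{y\in[0,1]}\{by-g(s,y)\},\qquad Q(s,a,b)=\sum_{s'}P(s'|s,a)\,W\big(s',b-\mathcal R(s,a,s')\big).$$
For a history $H$ ending in $s$, set
$$F_H(z)=W(s,z-Z_H),\qquad F_{H,a}(z)=Q(s,a,z-Z_H).$$
All these functions are convex, with slopes in $[0,1]$.

**Lemma 1 (Conjugate recursion).** *The functions $g(s,\cdot)$ and $g(s,a,\cdot)$ are convex and piecewise linear, with conjugates $W(s,\cdot)$ and $Q(s,a,\cdot)$. Moreover:*

1. *$W(s,b)=b^+$ at time $T$. At earlier times, $W(s,\cdot)$ is the largest convex function below $\min_aQ(s,a,\cdot)$.*
2. *$v^\star(s_0,\alpha)=\max_b\{b-W(s_0,b)/\alpha\}$.*
3. *$F_{H_t}(z)$ is a submartingale under every policy. Hence $W(s,b)\le\mathbb E(b-Z)^+$ for every policy started at $s$, and $G_\alpha\ge0$.*

CVaR VI is thus the primal recursion with a convexification at each of the $T$ steps. To avoid paying for each one separately, we follow a supporting line along the trajectory.

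**Definition 1 (Tangents and contacts).** A *tangent* of a convex function $f$ is a pair $(\ell,p)$ with $\ell$ affine, $\ell\le f$ and $\ell(p)=f(p)$. Given a tangent $(\ell,p)$ of $F_H$, a point $z$ is a *contact with action $a$* if $F_{H,a}(z)=\ell(z)$.

**Lemma 2 (Propagation of tangents).** *Let $H$ end in a nonterminal state $s$.*

1. *Let $(\ell,p)$ be a tangent of $F_H$ with slope $y$. Its contacts form a closed set containing a point $\le p$ and a point $\ge p$. Their actions are greedy at $(s,y)$.*
2. *Let $(\ell,p)$ be a tangent of $F_{H,a}$ with slope $y$, and let $(y_{s'})$ be any minimizer in (2). For each successor $H'$ of positive probability, $F_{H'}$ has a tangent $(\ell_{H'},p)$ with slope $y_{s'}$, and $\mathbb E\,\ell_{H'}=\ell$.*

We can therefore move the point to a contact, play the action of that contact, and split the line among the successors. *The line is a martingale whichever contacts we choose.* We use this freedom to keep the point in a fixed window.

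This fails only if the window lies between two consecutive contacts. In that case one action has a larger slope than another action has further to the right. The next definition measures this effect.

**Definition 2 (Slope inversion).** For $x>0$, let $\varepsilon(x)$ be the supremum of $(y-y')^+$ over all histories $H$, actions $a,a'$, and subgradients $y\in\partial F_{H,a}(p)$, $y'\in\partial F_{H,a'}(q)$ with $q-p\ge x$.

**Proposition 1 (Rounding).** *For all $\alpha\in(0,1]$ and $r>0$,*
$$G_\alpha\le 2r+\frac T\alpha\,\sup_{x>r}\,(x+r)\,\varepsilon(x).$$
*If $\varepsilon(x)=0$ for all $x>K$, then some policy has $\mathrm{CVaR}_\alpha[Z]\ge v^\star(s_0,\alpha)-K$. This policy plays only greedy actions, updates the risk level with minimizers of (2), and uses the running return only to break ties.*

## 4 The Order of the Value Gap

We now bound slope inversions using only the transition function.

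**Definition 3 (Merging tail).** Let $\delta:\{1,2,\dots\}\to[0,1]$ be nonincreasing with $\delta(1)=1$. An MDP has *merging tail* $\delta$ if any two history-dependent policies, started at any common nonterminal state, can be coupled so that:

1. given the joint past, each trajectory moves according to its own transition law;
2. the first number of steps $\sigma\ge1$ after which the two states agree, or the horizon is reached, satisfies $\mathbb P(\sigma\ge k)\le\delta(k)$ for all $k$.

The MDP need not forget its random events, which may have permanent consequences. Only the influence of the policy has to wear off.

**Lemma 3 (Inversions require slow merging).** *If the MDP has merging tail $\delta$, then $\varepsilon(x)\le\delta(\lceil x\rceil)$, and $\varepsilon(x)=0$ for $x>T$.*

Define
$$\Gamma=\max_{1\le k\le T}\ k\,\min\Big\{1,\ \frac{T\delta(k)}\alpha\Big\}.$$

**Theorem 1 (Upper bound).** *If the MDP has merging tail $\delta$, then $G_\alpha\le4\Gamma$ for all $\alpha\in(0,1]$. If $\delta(K+1)=0$, then $G_\alpha\le K$ for all $T$ and $\alpha$, and the greedy policy of Proposition 1 has regret at most $K$.*

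**Theorem 2 (Matching examples).** *For every tail $\delta$, every $T\ge4$ and every $\alpha\le1/2$, some two-action MDP with merging tail $\delta$ has $G_\alpha\ge\Gamma/448$.*

For $T\ge4$ and $\alpha\le1/2$, the two theorems give the following orders.

| Merging tail | Example | Worst-case value gap |
|---|---|---|
| $\delta(2)=0$ | transitions independent of actions | $\Theta(1)$, at most $1$ |
| $\delta(k)=\mathbf 1[k\le K]$, $K\le T$ | a reset every $K$ steps | $\Theta(K)$, at most $K$ |
| $\delta(k)=e^{-(k-1)/\tau}$, $\tau\ge1$ | any two transition laws at the same time are within total variation $1-1/\tau$ | $\Theta(\min\{T,\tau\log(T/\alpha)\})$ |
| $\delta(k)=k^{-\beta}$, $\beta\ge1$ | heavy-tailed consequences | $\Theta(\min\{T,(T/\alpha)^{1/\beta}\})$ |

The worst case is taken over all MDPs with the given tail, which may be a larger class than the example listed. A chain of copies of the counterexample of Hau et al. (2023) has $\delta(3)=0$, which gives the claim in the introduction.

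*Proof of Theorem 2.* Let $k$ attain the maximum defining $\Gamma$, and set
$$m=\min\{k,\lfloor T/4\rfloor\}\ge k/7,\qquad n=T-3m\ge T/4,\qquad \rho=\min\{\delta(k),\alpha/n\},\qquad u=m/2.$$
Rewards lie in $[-\frac12,\frac12]$ and are zero unless specified. With probability $1/2$, the first transition leads to an *idle* chain that lasts until the horizon. Otherwise the agent plays up to $n$ rounds. In each round it chooses $a\in\{-1,1\}$, and one of three events occurs.

- With probability $2\rho/3$, a *test* ends the rounds. It pays $a/2$ on each of $m$ transitions, starting with the current one. The return is $au$.
- With probability $\rho/3$, a *crash* ends the rounds. It pays $-a/2$ on each of $m$ transitions in the same way, and then $-1/2$ on each of $2m$ more. The return is $-au-2u$.
- Otherwise the agent moves on, to a state that does not record $a$. After $n$ such rounds it receives $1/2$ on each of $m$ transitions. The return is $u$.

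In a test or crash, the state records $a$ only until the $m$-th transition. States outside the rounds have a single action.

**Merging.** Couple two policies by giving them the same events. Then $\sigma\le m$ and $\mathbb P(\sigma>1)\le\rho\le\delta(k)$. Since $m\le k$, the MDP has merging tail $\delta$.

**The true optimum.** A crash has total probability $\eta=\frac16(1-(1-\rho)^n)$, and a test has probability $2\eta$. Since $n\rho\le\alpha\le\frac12$, we have $\eta\ge n\rho/8$ and $3\eta\le\alpha$.

Fix a policy, and let $\lambda$ be the probability of $a=-1$ given a test. The probability given a crash is the same. In (1), take $Y=1$ on crashes and on tests with $a=-1$. Put the rest of the mass $\alpha$ on the idle chain, which has room for it. Then
$$\alpha\,\mathrm{CVaR}_\alpha[Z]\le-2\eta\lambda u+\eta\big(-(1-2\lambda)u-2u\big)=-3\eta u .$$

**The computed value.** Let $s_1$ be the state of the first round, from which a crash has probability $2\eta$. By Lemma 1(3), always playing $+1$ gives $W(s_1,u)\le2\eta\cdot4u$, and always playing $-1$ gives $W(s_1,-u)=0$. Convexity yields $W(s_1,0)\le4\eta u$, so $W(s_0,0)\le2\eta u$. Hence $\alpha v^\star(s_0,\alpha)\ge-2\eta u$, and
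$$G_\alpha\ge\frac{\eta u}\alpha\ge\frac m{16}\min\Big\{1,\frac{n\delta(k)}\alpha\Big\}\ge\frac\Gamma{448}.\qquad\square$$

## 5 Two Ways for Errors to Accumulate

The greedy policy in Theorem 1 is not a VI policy, because it consults the running return at ties. This cannot be avoided, even in the first row of the table.

**Theorem 3 (Exact value, growing regret).** *For every $T\ge136$, there is a two-action MDP with transitions independent of the actions and with the following properties at $\alpha=1/2$. The value gap is zero, and every VI policy has regret and CVaR evaluation gap at least $\sqrt T/47$.*

By Theorem 1, changing only the tie-breaking reduces the regret in this MDP to at most $1$.

Definition 3 compares arbitrary pairs of policies. One might hope that it is enough for each *single action* to be forgotten quickly. The simplest such setting is the following one, which includes switching costs.

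**Definition 4 (One-step memory).** An MDP has *one-step memory* if its state is a pair $(x,e)$, where $e$ is the previous action and $x$ follows a Markov chain unaffected by the actions. The available actions depend only on $x$.

Changing one action now changes at most two rewards. However, two policies can keep disagreeing, so they need not merge.

**Theorem 4 (Polynomial accumulation).** *Every MDP with one-step memory satisfies*
$$G_\alpha\le49\,\big(T\log(\mathrm eT/\alpha)\big)^{1/3}.$$
*For every $T\ge144$, some two-action MDP with one-step memory has $G_{1/2}\ge T^{1/4}/84$.*

In the example, the agent holds a long or short position on a random walk. It may switch for free only when the walk first reaches a multiple of $h$. Between two such times, it either pays to switch or sees its wealth move by $h$. The convexified recursion avoids both costs, and it does so on each of order $\sqrt T/h$ occasions.

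## 6 Conclusion

With bounded rewards, repeating a counterexample does not by itself enlarge the value gap of the dual CVaR decomposition. The worst-case order of this gap is determined by merging times. The regret of VI policies is a separate effect, which can grow with the horizon while the computed value stays exact.

**Future directions.** Two questions remain open.

1. *What is the exponent for one-step memory?* Theorem 4 places it in $[1/4,1/3]$.
2. *Is the logarithm needed under uniform mixing?* The examples of Theorem 2 contain irreversible random events. They do not exclude an $O(\tau)$ bound when all transition laws at a given time overlap by $1/\tau$.

## Appendix A: Notation

| Symbol | Description |
|---|---|
| $g(s,y)$, $g(s,a,y)$ | Values of CVaR VI, multiplied by the risk level |
| $W$, $Q$ | Their convex conjugates |
| $F_H$, $F_{H,a}$ | The conjugates, shifted by the running return |
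| $G_\alpha$ | Value gap |
| $\varepsilon(x)$ | Largest slope inversion at distance at least $x$ |
| $\sigma$, $\delta$ | Merging time and its tail |

## Appendix B: Deferred Proofs

### B.1 Results of Section 3

**Proof of Lemma 1.**

*Proof outline.* Conjugation removes the constraint that links the successors in (2).

*Proof.* Maxima, and minimization under linear constraints, preserve convex piecewise linear functions. The first claim therefore follows by backward induction.

The conjugate of $g(s,a,\cdot)$ at $b$ is the maximum of
$$\sum_{s'}P(s'|s,a)\big[y_{s'}(b-\mathcal R(s,a,s'))-g(s',y_{s'})\big]$$
over all choices $y_{s'}\in[0,1]$. Maximizing each term separately gives $Q(s,a,b)$.

It follows that $g(s,\cdot)=\max_aQ(s,a,\cdot)^*=(\min_aQ(s,a,\cdot))^*$. Conjugating again proves (1). Part (2) is the identity $g=W^*$ at $y=\alpha$. Part (3) follows from $F_H\le F_{H,a}=\mathbb E F_{H'}$, part (2) and Equation (1). $\square$

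**Proof of Lemma 2.**

*Proof outline.* We write the tangents explicitly in terms of $g$.

*Proof.* For (1), conjugacy gives $\ell(z)=y(z-Z_H)-g(s,y)$ and $p-Z_H\in\partial g(s,y)$. If $a$ is greedy, this line touches $F_{H,a}$ exactly on the closed interval $Z_H+\partial g(s,a,y)$. If $a$ is not greedy, it does not touch $F_{H,a}$. The subdifferential $\partial g(s,y)$ of the maximum is the convex hull of the sets $\partial g(s,a,y)$ over greedy actions. This also holds at $y\in\{0,1\}$, where the sets are half-lines. Thus $p$ lies in the convex hull of the contacts.

For (2), we have $\ell(z)=y(z-Z_H)-g(s,a,y)$. Set $\ell_{H'}(z)=y_{s'}(z-Z_{H'})-g(s',y_{s'})$. Then $\ell_{H'}\le F_{H'}$, and $\mathbb E\ell_{H'}=\ell$ because $(y_{s'})$ is a minimizer. The nonnegative numbers $F_{H'}(p)-\ell_{H'}(p)$ have mean $F_{H,a}(p)-\ell(p)=0$, so they all vanish. $\square$

**Proof of Proposition 1.**

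*Proof outline.* We maintain a tangent whose point lies in a window. When the window contains no contact, we change the line and bound the change by a slope inversion.

*Proof.* Write $v^\star=v^\star(s_0,\alpha)$, and let $z^\star$ attain the maximum in Lemma 1(2). The line $\ell_0(z)=\alpha(z-v^\star)$ is tangent to $F_{H_0}$ at $z^\star$. Put $I=[z^\star-r,z^\star+r]$ and $\kappa=\sup_{x>r}(x+r)\varepsilon(x)$.

Suppose that at $H$ we have a tangent $(\ell,p)$ of $F_H$ with slope $y$ and $p\in I$. If $I$ contains a contact, move the point there, play its action, and apply Lemma 2(2).

Otherwise, by Lemma 2(1), there are consecutive contacts $z_1<z^\star-r$ and $z_2>z^\star+r$, with actions $a_1$ and $a_2$. Let $x=\max\{z^\star-z_1,\,z_2-z^\star\}>r$.

- Suppose $x=z_2-z^\star$. Play $a_1$, and take a tangent $(\hat\ell,z^\star)$ of $F_{H,a_1}$ with slope $\hat y$. Convexity gives $\hat y\ge y$. Comparison with $F_{H,a_2}$ at $z_2$ gives $\hat y-y\le\varepsilon(x)$. Since $\hat\ell(z_1)\le\ell(z_1)$,
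$$(\hat\ell-\ell)(z^\star+r)\le(\hat y-y)(z^\star+r-z_1)\le\kappa.$$
- Otherwise play $a_2$, and take a tangent $(\hat\ell,z^\star)$ of $F_{H,a_2}$. In the same way, $0\le y-\hat y\le\varepsilon(x)$. Since $\hat\ell(z_2)\le\ell(z_2)$,
$$(\hat\ell-\ell)(z^\star+r)\le(y-\hat y)(z_2-z^\star-r)\le\kappa.$$

In both cases, apply Lemma 2(2) to $(\hat\ell,z^\star)$.

This defines a policy and tangents $(\ell_t,p_t)$ with $p_t\in I$. The expectation of $\ell_t(z^\star+r)$ increases by at most $\kappa$ per step. At the horizon, since slopes are nonnegative,
$$(z^\star-r-Z)^+\le(p_T-Z)^+=\ell_T(p_T)\le\ell_T(z^\star+r).$$
Taking $b=z^\star-r$ in (1) gives
$$\mathrm{CVaR}_\alpha[Z]\ge z^\star-r-\frac{\alpha(z^\star+r-v^\star)+T\kappa}\alpha=v^\star-2r-\frac{T\kappa}\alpha .$$

For the second statement, take $r=K/2$. If $I$ contained no contact, then $z_2-z_1>K$, and we could pick $z\in(z_1,z_2-K)$. Since $\varepsilon(z_2-z)=0$, every subgradient of $F_{H,a_1}$ at $z$ is at most $y$. Hence
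$$F_{H,a_1}(z)\le F_{H,a_1}(z_1)+y(z-z_1)=\ell(z).$$
This makes $z$ a contact between $z_1$ and $z_2$, a contradiction.

The line is therefore never changed, and the term $T\kappa/\alpha$ disappears. By Lemma 2, all actions are greedy and the slopes are updated by minimizers of (2). Explicitly, the policy picks a greedy action for which $Z_H+\partial g(s,a,y)$ meets $I$. $\square$

### B.2 Results of Section 4

Starting from a tangent, we may apply Lemma 2 repeatedly and always choose a contact at or to the left of the current point. We call the resulting policy a *left guide*. Along it, $(\ell_t,p_t)$ is a tangent of $F_{H_t}$, and both $\ell_t$ and its slope are martingales. The point $p_{t+1}\le p_t$ is determined at time $t$. A *right guide* is defined symmetrically.

**Proof of Lemma 3.**

*Proof outline.* Once two guides merge, their slopes are subgradients of one convex function, so they are ordered.

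*Proof.* Take $y\in\partial F_{H,a}(p)$ and $y'\in\partial F_{H,a'}(q)$ with $q-p\ge x$. From the first tangent, play $a$ and continue as a left guide. From the second, play $a'$ and continue as a right guide. Couple the two policies as in Definition 3. The slopes $y_t,y'_t$ are then martingales in the joint filtration.

After $\sigma$ steps, both trajectories have the same function $W(s,\cdot)$. The slopes $y_\sigma$ and $y'_\sigma$ are subgradients of it at $p_\sigma-Z_\sigma$ and $q_\sigma-Z'_\sigma$, where $Z_t,Z'_t$ are the running returns. If $\sigma<x$, then
$$(q_\sigma-Z'_\sigma)-(p_\sigma-Z_\sigma)\ge x-\sigma>0,$$
so $y_\sigma\le y'_\sigma$. By optional stopping,
$$y-y'=\mathbb E[y_\sigma-y'_\sigma]\le\mathbb P(\sigma\ge x).$$
This probability is at most $\delta(\lceil x\rceil)$, and it is zero for $x>T$. $\square$

**Proof of Theorem 1.** Apply Proposition 1 with $r=\Gamma$. Let $\Gamma<x\le T$ and $k=\lceil x\rceil$. Since $k>\Gamma$, the definition of $\Gamma$ forces $T\delta(k)/\alpha\le\Gamma/k$. Lemma 3 then gives
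$$\frac T\alpha(x+r)\varepsilon(x)\le 2x\,\frac\Gamma k\le2\Gamma.$$
Larger $x$ contribute nothing, so $G_\alpha\le4\Gamma$. If $\delta(K+1)=0$, then $\varepsilon(x)=0$ for $x>K$, and the second part of Proposition 1 applies. $\square$

### B.3 Results of Section 5

Both lower bounds use the following *betting game*. Let $X_t$ be a simple symmetric random walk started at $0$. At each step the agent chooses $a_t\in\{-1,1\}$ and receives $a_t(X_{t+1}-X_t)$. The game may be stopped by a *test*, after which all rewards are zero. If no test has occurred after $n$ bets, the game *times out*. A fair coin then decides whether the agent receives $+1$ on each of the next $B$ steps or $-1$ on each of them.

The occurrence of a test will not depend on the actions. Let $\theta(s)$ be the probability of a time-out from state $s$, and let $\theta$ be its initial value. At a time-out state,
$$W(s,b)\ge\tfrac12(b+B),\quad\text{with equality for }|b|\le B.\tag{3}$$
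For every policy and every $b$, the final coin gives
$$b-2\,\mathbb E(b-Z)^+=\mathbb EZ-\mathbb E|Z-b|\le\mathbb EZ-\theta B-\mathbb E\big[|Z-b|;\ \text{test}\big].\tag{4}$$
The maximum of the left side over $b$ is $\mathrm{CVaR}_{1/2}[Z]$. Finally, for each positive integer $L$, the reflection principle gives
$$\mathbb P\big(\max_{t\le n}X_t<L\big)=\mathbb P(-L\le X_n<L)\le L/\sqrt n.\tag{5}$$
We pad the horizon with zero rewards and rescale the rewards at the end.

**Proof of Theorem 3.**

*Proof outline.* The agent can bet away an earlier gain or loss, but the risk level does not tell it which one occurred.

*Proof.* Let $h$ be the largest even integer with $34h^2\le T$, and set $n=16h^2$ and $B=n+2h$. An initial fair coin decides whether the first $h$ rewards are all $+1$ or all $-1$. Both branches lead to the same state $s^\circ$, where the betting game starts. The test occurs when $X$ reaches $2h$. The construction takes $h+n+B\le34h^2$ steps, and $\theta\le1/2$ by (5).

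**The value is exact.** The bound $W(s,b)\ge\frac12(b+B\theta(s))$ holds after a test and at time-outs. It extends to all betting states by Lemma 1(1), because it is affine in $b$ and bets have mean zero.

We show that a policy attains this bound from $s^\circ$ for every even $b\in[-2h,2h]$. Let $w_t$ be the betting gain minus $b$. Play $a_t=-\operatorname{sign}(w_t)$, with either action if $w_t=0$. Then $w_t\equiv X_t\pmod2$, and the inequality $|w_t|\le2h-X_t$ is preserved:

- if $w_t\ne0$, both sides change by the same amount;
- if $w_t=0$ before the test, then $2h-X_t\ge2$ by parity.

Thus $w=0$ at the test and $|w|\le B$ at a time-out. Since $w$ is a martingale started at $-b$, the expected shortfall is $\frac12(b+\theta B)$. By convexity,
$$W(s^\circ,b)=\tfrac12(b+\theta B)\quad\text{for all }b\in[-2h,2h].\tag{6}$$
The lower bound on $W$ gives $v^\star(s_0,\frac12)\le-\theta B$. After an initial return of $\pm h$, use the policy above with $b=\mp h$. This gives $\mathrm{OPT}_{1/2}\ge-\theta B$, so $G_{1/2}=0$.

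**VI policies lose.** By (6), $F_{H_0}$ has slope $1/2$ at $0$. After the initial coin, $F_{H_1}(z)=W(s^\circ,z\mp h)$, which is differentiable at $0$ with slope $1/2$. Lemma 2(2) shows that every minimizer of (2) assigns risk level $1/2$ to both branches. Deterministic transitions preserve this level.

The bets of a VI policy are therefore independent of the initial coin. Hence $\mathbb E[|Z-b|;\text{test}]\ge h(1-\theta)\ge h/2$ for all $b$. Since $\mathbb EZ=0$, (4) shows that the regret is at least $h/2$. Halving the rewards and using $h\ge\frac12\sqrt{T/34}$ completes the proof. $\square$

**Proof of the lower bound in Theorem 4.**

*Proof outline.* Convexity lets the recursion meet its threshold at every possible test time. A policy must pay to do so at two consecutive ones.

*Proof.* Let $h$ be the largest even integer with $9h^4\le T$, and set $n=4h^4$ and $B=n+h$. Let $t_j$ be the first time $X$ reaches $jh$, with $t_0=0$.

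In the betting game, charge $1$ whenever $a_t\ne a_{t-1}$, unless $t$ is one of the times $t_j$. The test occurs at $t_J$, provided $t_J\le n$, where $J$ is uniform on $\{1,\dots,2h\}$ and independent of the walk. We implement this by stopping at $t_j$ with probability $1/(2h-j+1)$ for $j\ge1$, so $J$ is not revealed in advance. This is a finite MDP with one-step memory, and $n+B\le T$.

**The computed value.** We claim that $W(s,0)\le B\theta(s)/2$ at every state $s$ reached at a time $t_j\le n$. This is clear after a test and at a time-out. For the other states we use backward induction on $j$.

Convexity gives $W(s,0)\le\frac12W(s,h)+\frac12W(s,-h)$. From threshold $\pm h$, hold the action $\pm1$ until time $\min\{t_{j+1},n\}$. No switching cost is paid, and the remaining threshold is $\pm((j+1)h-X_t)$. At $t_{j+1}$ it is zero, so the induction hypothesis applies. At a time-out its absolute value is at most $B$, and by (3) the two signs give values that average to $B/2$.

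Lemma 1(3) and optional stopping prove the claim. In particular, $v^\star(s_0,\frac12)\ge-\theta B$.

**The true optimum.** Fix a policy and run it as if $J=2h$. The event $E=\{t_h\le n\}$ has probability at least $1/2$ by (5). On $E$, for $j\le h$, let $w_j$ be the running return at $t_j$, and let $c_j$ be the switching cost paid between $t_{j-1}$ and $t_j$. These quantities are functions of the walk, and the actual run agrees with this one up to the test.

Bets have mean zero, and $\mathbb P(J\ge j)\ge1/2$ for $j\le h$. The right side of (4) is therefore at most
$$-\theta B-\mathbb E\Big[\mathbf 1_E\sum_{j=1}^h\Big(\frac{c_j}2+\frac{|w_j-b|}{2h}\Big)\Big].$$
For each even $j$, either $c_j\ge1$ or $|w_j-w_{j-1}|=h$. In both cases the terms $j-1$ and $j$ sum to at least $1/2$. There are $h/2$ such pairs, so $\mathrm{OPT}_{1/2}\le-\theta B-h/8$.

Rewards lie in $[-2,1]$. Dividing them by $3$ and using $h\ge\frac12(T/9)^{1/4}$ gives $G_{1/2}\ge h/24\ge T^{1/4}/84$. $\square$

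**Proof of the upper bound in Theorem 4.**

*Proof outline.* We erase the memory every $n$ steps. While the slopes of two guides are inverted, the difference of their returns stays close to a supermartingale. This makes inversions negligible at distances well beyond $\sqrt n$.

*Proof.* Shift the rewards into $[0,1]$, and set them to zero at times $n,2n,\dots$. This lowers both $v^\star$ and $\mathrm{OPT}_\alpha$ by amounts in $[0,T/n]$, so it changes $G_\alpha$ by at most $T/n$. We work in the modified MDP.

At these times and at the horizon, $W((x,e),\cdot)$ does not depend on $e$. At every time, $e$ affects only the next reward, so Lemma 1(1) gives
$$W((x,e),b)\le W((x,e'),b+1)\quad\text{for all }e,e'.\tag{7}$$

**Claim.** *If $y\in\partial W((x,e),p)$, $y'\in\partial W((x,e'),q)$ and $q-p\ge d\ge6$, then*
$$y-y'\le2\exp\Big(-\frac{(d-5)^2}{18n}\Big).$$

Assume $y>y'$. Start a left guide $(\ell_t,p_t)$ from the first tangent and a right guide $(\ell'_t,q_t)$ from the second, on the same path of the chain $x$. Count time and returns from this start. Let $F_t,F'_t$ be the corresponding shifted functions, and put
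$$D_t=Z'_t-Z_t,\qquad M_t=\ell_t(p_t)-\ell'_t(p_t).$$
By (7), $F'_t(z+D_t-1)\le F_t(z)\le F'_t(z+D_t+1)$. Use the first inequality at $z=p_t$ and the second at $z=q_t-D_t-1$. Since the lines are tangents, this gives
$$y'_t(D_t-1)\le M_t\le y'_t(D_t+1)-(y_t-y'_t)(q_t-p_t-D_t-1).\tag{8}$$

Let $\nu$ be the first time at which $y_t\le y'_t$ or $D_t\ge d-3$. The increments of $D$ are at most $1$ in absolute value, so $q_t-p_t-D_t-1\ge1$ for $t\le\nu$. At a time $t\le\nu$ when $W$ does not depend on $e$, convexity therefore forces $y_t\le y'_t$. Hence $\nu\le n$.

Whenever $t\le\nu$ and $y_t>y'_t$, (8) implies
$$0<y_t-y'_t\le2y'_t\qquad\text{and}\qquad|M_t/y'_t-D_t|\le1.\tag{9}$$
In particular $y'>0$. Define the probability measure $d\mathbb P'=(y'_\nu/y')\,d\mathbb P$. Optional stopping and (9) give
$$y-y'\le2\,\mathbb E\big[y'_\nu;\ y_\nu>y'_\nu\big]\le2\,\mathbb P'(D_\nu\ge d-3).\tag{10}$$

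For $t<\nu$, the line $\ell_t-\ell'_t$ is increasing, and $p_{t+1}\le p_t$ is known at time $t$. Writing $\mathbb E_t$ for expectation given the joint past,
$$\mathbb E_tM_{t+1}=(\ell_t-\ell'_t)(p_{t+1})\le M_t.$$
By (8), $M_{t+1}\ge0$ when $y'_{t+1}=0$. Consequently
$$\mathbb E'_t\Big[\frac{M_{t+1}}{y'_{t+1}}\Big]=\frac{\mathbb E_t[M_{t+1};\ y'_{t+1}>0]}{y'_t}\le\frac{M_t}{y'_t}.$$

Set $V_t=\min\{M_t/y'_t,\,D_t+1\}$. By (9), the truncation has no effect before $\nu$, so $V_{t\wedge\nu}$ is a $\mathbb P'$-supermartingale. By (8), $|V_t-D_t|\le1$, so its increments are at most $3$ in absolute value.

The event in (10) implies $V_\nu-V_0\ge d-5$. Azuma's inequality bounds its probability by $\exp(-(d-5)^2/(18n))$, which proves the claim.

**Applying the claim.** Take the two tangents in Definition 2 and apply Lemma 2(2) to each, using the same transition of the chain. The distance between the remaining thresholds decreases by at most $1$. Averaging the claim over this transition gives
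$$\varepsilon(d)\le2\exp\Big(-\frac{(d-6)^2}{18n}\Big)\qquad(d\ge7).$$

Let $L=\log(\mathrm eT/\alpha)$ and $r=6+\sqrt{18nL}$. The function $d\exp(-(d-6)^2/(18n))$ decreases for $d\ge r$, so $\sup_{d>r}(d+r)\varepsilon(d)\le4r\mathrm e^{-L}$. By Proposition 1, the modified MDP has value gap at most $4r$. For the original MDP,
$$G_\alpha\le T/n+24+4\sqrt{18nL}.$$
If $L\le T^2$, choose $n=\lceil T^{2/3}L^{-1/3}\rceil\le2T^{2/3}L^{-1/3}$, which gives $G_\alpha\le49(TL)^{1/3}$. If $L>T^2$, the trivial bound $G_\alpha\le T$ suffices. $\square$
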